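# Optimistic Cuts in the Ellipsoid Algorithm: Dimension-Free Rates and Their Limits

Claude

*Autonomous unpublished manuscript*

The ellipsoid algorithm can be accelerated by cutting deeper than the data justify, at the risk of losing the target. We study how far this can go in large dimension $d$. After a sufficiently long run of shallow cuts and one enlargement of the ellipsoid, every cut is given the same depth $\alpha$. Consider a nondegenerate linear programme with known optimal value, or a nondegenerate piecewise linear minimax problem with multipliers $O(1/d)$. A small multiple of $d^{-1/2}$ then never loses the target, and each iteration reduces the volume by a factor bounded away from 1 independently of $d$. A large multiple of $d^{-1/2}$ always loses it. When the optimal value is unknown, a small multiple of $d^{-3/4}$ keeps the target of every nondegenerate linear programme. The asymptotic number of iterations per digit thus falls from order $d^2$ to order $d$ in the first two cases, and to order $d^{3/2}$ in the last.

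## 1. Optimistic cuts

Pronzato, Wynn and Zhigljavsky (1995) treated the ellipsoid algorithm as a dynamic system. For a linear programme in the plane they found volume reduction rates of about $0.77$ with central cuts and $0.72$ with ordinary deep cuts. Imposing a fixed depth on the objective cuts, which the data do not justify, brought the rate down to $1/3$. Their simulations also showed that a fixed depth for the constraint cuts can expel the target from the ellipsoid.

We shall see that in high dimension, after a suitable start, a fixed depth can be used for *all* cuts, with a gain that grows with the dimension.

Let $\mathcal E=\{x\mid (x-z)^TB^{-1}(x-z)\le1\}$. A cut with normal $a$ and depth $\alpha\in(-1/d,1)$ keeps the part where $a^T(x-z)\ge\alpha\sqrt{a^TBa}$. The smallest ellipsoid containing this part is given by

$$z'=z+\tau\frac{Ba}{\sqrt{a^TBa}},\qquad B'=\delta\Big(B-\sigma\frac{Baa^TB}{a^TBa}\Big),\tag{1}$$

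$$\tau=\frac{1+d\alpha}{d+1},\qquad\sigma=\frac{2\tau}{1+\alpha},\qquad\delta=\frac{(1-\alpha^2)d^2}{d^2-1},$$

see Bland, Goldfarb and Todd (1981). The volume is multiplied by $r=\delta^{d/2}(1-\sigma)^{1/2}$. Since $-\log r=\int_{-1/d}^\alpha(1+dx)(1-x^2)^{-1}\,\mathrm dx$, we have

$$\frac{(1+d\alpha)^2}{2d}\le-\log r\le d\tau^2,\tag{2}$$

the second inequality for $\alpha\le\frac12$ and $d\ge5$. Central cuts therefore have a log-rate of order $1/d$, and a depth of order $d^{-1/2}$ gives a log-rate of order 1.

*Three problems.*

Let $g_0,\dots,g_m$ be affine functions on $\mathbb R^d$. Each iteration selects an index $j$, with ties broken by a fixed rule, and uses $a=-\nabla g_j$.

- **(M)** Minimise $f=\max_ig_i$. Select an index attaining the maximum at $z$. Only a subgradient of $f$ is observed.
- **(LP)** Minimise $g_0$ subject to $g_i\le0$, $i\ge1$. If $z$ is feasible, select $0$. Otherwise select the constraint most violated after renormalisation, that is, the one maximising $g_i(z)/(\nabla g_i^TB\nabla g_i)^{1/2}$. This is the rule of the planar study above.
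- **(LP\*)** As (LP), but the optimal value $g_0^*$ is known. The inequality $g_0\le g_0^*$ competes with the constraints for the largest renormalised violation.

We assume throughout that the solution $x^*$ is *nondegenerate*. For (M), exactly $d+1$ functions $g_0,\dots,g_d$ are active, their gradients are affinely independent, and $\sum\lambda_i\nabla g_i=0$ with $\lambda_i>0$, $\sum\lambda_i=1$. We then put $\lambda=\max\lambda_i$. For the linear programmes, exactly $d$ constraints $g_1,\dots,g_d$ are active, with independent gradients and positive multipliers. There we put $\lambda_i=\lambda=1/(d+1)$ by convention, whatever the multipliers are.

*The algorithm.*

Take $\mathcal E_0$ so large that its concentric copy scaled by $1/100$ contains $x^*$.

1. Make $K$ shallow cuts of depth $-\gamma/d$, with $\gamma=0.9999$.
2. Enlarge the ellipsoid about its centre by the factor $d$.
3. Make all further cuts with the fixed depth $\alpha$.

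**THEOREM 1.** *There are absolute constants $c,C,d_0>0$ with the following property. For $d\ge d_0$, any nondegenerate problem and any $\mathcal E_0$ as above, there is $K_0$ such that the following hold for all $K\ge K_0$.*

*(i) Suppose that*

$$\frac Cd\le\alpha\le\frac c{d\sqrt\lambda}\ \text{ for (M) or (LP*)},\qquad\frac Cd\le\alpha\le\frac c{d^{3/4}}\ \text{ for (LP)}.$$

*Then $x^*\in\mathcal E_k$ for every $k$. The ergodic rate is $r\le e^{-d\alpha^2/2}$, and $\operatorname{diam}\mathcal E_k/r^{k/d}$ is bounded.*

*(ii) For all three problems, if $C/\sqrt d\le\alpha<1$, the ellipsoids shrink to a point different from $x^*$.*

For (LP\*), and for (M) with $\lambda=O(1/d)$, the largest usable depth for this algorithm is thus of exact order $d^{-1/2}$. An instance of (M) with $\lambda=1/d$ is the best uniform approximation of $t^d$ by polynomials of lower degree, on a finite grid in $[-1,1]$ containing the $d+1$ Chebyshev extrema.

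For (LP) the gap between $d^{-3/4}$ and $d^{-1/2}$ is left open. The constants have not been optimised, and nothing is claimed for small $d$. The value $K_0$ depends on the problem, but need not be known, see the end of Section 5.

*Earlier work.*

The general guarantees for the ellipsoid algorithm and its refinements have a log-rate of order $1/d$, see Bland, Goldfarb and Todd (1981), Rodomanov and Nesterov (2021) and Todd (2023). They rest on each new ellipsoid containing all points not yet excluded. Goffin (1982, 1984) showed that the ellipsoids learn a metric adapted to the problem, and Section 3 is a result of that kind.

A good metric does not by itself explain Theorem 1. Even when the gradients form a regular simplex, the cosine between a cut normal and the direction to $x^*$ can be $1/d$. The theory of geometrically decreasing steps in Goffin (1977) then still gives order $d^2$ iterations per digit.

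The fast space dilation methods analysed by Shor (1985) under growth conditions compute their steps from $f(z)-f(x^*)$. Vaidya (1996) and Jiang, Lee, Song and Wong (2020) need order $d$ iterations per digit, up to logarithms, on general convex problems, by maintaining a polytope of past cuts. We do not improve on their complexity. Our subject is what the recursion (1) can do by itself, and we know of no earlier proof of an unbounded gain from fixed depths.

## 2. Renormalisation by weights

Call $0,\dots,d$ the active indices. Scale their normals so that $\sum_{i=0}^da_i=0$, taking $a_i=-\lambda_i\nabla g_i$ for (M). The algorithm is affine invariant. We may therefore use the coordinates $a_i^T(x-x^*)$ and work in the Euclidean space

$$H=\Big\{y\in\mathbb R^{d+1}\ \Big|\ \sum y_i=0\Big\}.$$

The target is now the origin, and $a_i$ is the projection on $H$ of the unit vector $e_i$. Write $z=(y_0,\dots,y_d)$ for the centre.

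A selected index always satisfies $a_j^Tz\le0$. If it is inactive, then $a_j^Tz\le-\eta$ for some $\eta>0$ depending on the problem.

The constants in $O(\cdot)$ and $\asymp$ are absolute. Those in $O_*(\cdot)$ may depend on $d$, the problem and $\mathcal E_0$. We assume $d$ large.

Write $B=R^2A^{-1}$, with $R_0=1$, and put

$$\kappa=\frac\sigma{1-\sigma}=\frac{2(1+d\alpha)}{(d-1)(1-\alpha)},\qquad Z_i=(a_i^TA^{-1}a_i)^{-1/2}.$$

For a cut on $j$, let $u=Z_jA^{-1}a_j$ and $t=-Z_ja_j^Tz/R\ge0$. Then (1) becomes

$$R'=\sqrt\delta R,\qquad A'=A+\kappa Z_j^2a_ja_j^T,\qquad z'=z+\tau Ru.$$

The enlargement multiplies $R$ by $d$ and changes nothing else. Let $\beta^2=z^TAz/R^2$, so that $x^*\in\mathcal E$ means $\beta\le1$. Note that $t\le\beta$. Using $2\tau(1+\kappa)=\kappa(1+\alpha)$, we get

$$A'z'-Az=\tfrac12\kappa RZ_j(1+\alpha-2t)\,a_j,\tag{3}$$

$$\delta\beta'^2=\beta^2+(1+\kappa)\tau^2-\kappa t(1+\alpha-t).\tag{4}$$

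As in Burrell and Todd (1985), we collect the contributions of each index. Let $w_j$ be the sum of $\kappa Z_j^2$ over past cuts on $j$, and $v_j$ the corresponding sum of the coefficients in (3). Then

$$A=N+\sum_{i=0}^dw_ia_ia_i^T,$$

where $N$ consists of $A_0$ and the inactive terms. Summing (3) gives, for active $i,l$, the conservation law

$$v_i-v_l=(e_i-e_l)^T\Big(Az-A_0z_0-\sum_{j>d}v_ja_j\Big).\tag{5}$$

We use three scales:

$$D=(\det A)^{1/(2d)},\qquad b=R/D,\qquad s=\tau b.$$

Here $b$ is the geometric mean of the semi-axes and $s$ is the typical step. The scale $D$ increases, and $D^2\ge\min w_i$, extrema of weights being taken over active indices. By (2), a cut of depth at most $\frac12$ multiplies $b$ by a factor in $[1-\tau^2,1)$.

*One iteration.*

Suppose that $j$ is active and all active weights are positive. Put $h_j=(\sum_{l\ne j}1/w_l)^{-1}$. The equation $Au=Z_ja_j$ in $H$ reads

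$$w_lu_l+(Nu)_l=Z_j\mathbf 1_{l=j}-\nu$$

for some scalar $\nu$. Eliminating $\nu$ by $\sum u_l=0$ and $u_j=1/Z_j$, we find

$$-w_iu_i=\frac{h_j}{Z_j}+\theta_i\quad(i\ne j),\qquad Z_j^2=w_j+h_j+Z_j\theta_j.\tag{6}$$

Here $|\theta_l|\le2\|N\|\,\|u\|$, and $\|u\|\le1/\min\sqrt{w_l}$ because $u^TAu=1$.

Call a state *regular* if $\max\sqrt{w_i}\le10\min\sqrt{w_i}$ and $\|N\|\le D^2/d^3$. In a regular state,

$$w_i\asymp D^2,\qquad h_i\asymp D^2/d,\qquad Z_i^2=w_i+h_i+O(D^2/d^3).\tag{7}$$

By (6) there is then an absolute $\Gamma\ge1$ such that a cut on an active $j$

$$\text{raises }y_j\text{ by an amount in }\Big[\frac s\Gamma,\Gamma s\Big],\quad\text{and lowers each other }y_i\text{ by an amount in }\Big[\frac s{\Gamma d},\frac{\Gamma s}d\Big].\tag{8}$$

If $\alpha\le\frac12$, it also gives, with $t\asymp|y_j|/b$,

$$\Delta\sqrt{w_j}=\tau\sqrt{w_j}\,\big(1+O(|\alpha|+\tfrac1d)\big),\qquad\Delta v_j=\tau R\sqrt{w_j}\,\big(1+O(|\alpha|+\tfrac1d+t)\big).\tag{9}$$

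The mechanism can be read from (8). An overshoot in one coordinate is worn down by order $s/d$ at every later iteration, while the scale $s$ loses at most $\tau^2s$. Overshoots are therefore harmless while $d\tau^2$ is small. The difficulty is to keep the state regular for ever.

## 3. Shallow cuts and the shape of the ellipsoid

**LEMMA 1.** *If the shallow cuts are continued indefinitely, then $\beta\le1/100$ at all times and $\operatorname{diam}\mathcal E_k\to0$. For all large $k$, only active indices are cut, the state is regular, and*

$$\min\sqrt{w_i}\ge\tfrac15\max\big(D,\ \max\sqrt{w_i}\big).$$

*Proof.* Since $\delta=(1+\kappa)(1-\tau)^2$, equation (4) gives, as long as $\beta\le1/100$,

$$\beta'^2\le\frac{\beta^2}\delta+\Big(\frac{1-\gamma}{d+\gamma}\Big)^2.$$

Here $\delta>1$. The fixed point of the right-hand side is $\frac{(1-\gamma)(d-\gamma)}{(1+\gamma)(d+\gamma)}<10^{-4}$, so $\beta\le1/100$ persists. Also $R$ increases and $b$ decreases, both geometrically.

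At an inactive cut, $\eta\le|a_j^Tz|\le R/Z_j$. Summing geometric series, $\|N\|$ and the inactive $v_j$ are therefore $O_*(R^2)$. Define

$$M^2=\max w_i+\|N\|,\qquad\hat M_k=R_k\max_{n\le k}M_n/R_n.$$

Then $A\preceq M^2I$, so $M/R\ge1/b\to\infty$ and $\|N\|=o(M^2)$. By (5) and the Cauchy–Schwarz inequality,

$$|v_i-v_l|\le\frac{\sqrt2}{100}MR+O_*(R^2).$$

Let $Y_i$ be the sum of $\Delta v_i/R$ over the cuts on $i$. Writing $V_n$ for $v_i-v_l$ at time $n$, summation by parts gives

$$Y_i-Y_l=\frac{V_k}{R_{k-1}}+\sum_{n=1}^{k-1}V_n\Big(\frac1{R_{n-1}}-\frac1{R_n}\Big).$$

Consequently

$$|V_n|\le QR_n^2\ \text{ for all }n\le k\quad\Longrightarrow\quad|Y_i-Y_l|\le(1+\sqrt\delta)\,QR_k.\tag{10}$$

Thus $|Y_i-Y_l|\le0.03\hat M$ for large $k$.

We next compare $Y_i$ with $w_i$. A cut on $i$ adds $\kappa Z_i^2$ to $w_i$, and adds between $0.95\,\kappa Z_i/2$ and $\kappa Z_i/2$ to $Y_i$. Moreover

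$$w_i\le Z_i^2\le(e_i-e_l)^TA(e_i-e_l)\le2M^2\qquad(l\ne i).$$

The upper bound gives $w_i\le3MY_i$, as $M$ is nondecreasing. The lower bound gives $\Delta\sqrt{w_i}\ge\kappa Z_i/(1+\sqrt{1+\kappa})$, hence $Y_i\le1.01\sqrt{w_i}$. For large $k$ we obtain $\max Y_i\ge0.33M$, and so

$$1.01\min\sqrt{w_i}\ge0.33M-0.03\hat M.\tag{11}$$

There are infinitely many record times, at which $\hat M=M$. At the late ones (11) gives $D\ge0.29M$. Between records $\hat M/R$ is constant while $D/R$ increases. Hence $\hat M\le3.5D\le3.5M$ for all large $k$, and (11) yields $\min\sqrt{w_i}\ge M/5$.

The diameter is then at most $10b$, which tends to zero. Inactive cuts therefore cease and $N$ becomes constant, while $D\to\infty$. □

*The start of the optimistic phase.*

For large $K$, Lemma 1 gives after the enlargement

$$|y_i|\le\frac b{20d}\qquad\text{for all }i.\tag{12}$$

For $\alpha\ge2/d$ we have $\delta\le1-\frac34\alpha^2$ and $B'\preceq\delta B$. The ellipsoids thus shrink to a point, and the centre travels a total distance $O_*(b_K)$, uniformly in $\alpha$. If $K$ is large, no inactive index is ever cut again, and $\|N\|\le D^2/d^3$ persists. From now on $K$ is this large.

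Let $T\le\infty$ be the first time after $K$ at which the state is not regular.

## 4. A trapping region

We first control the centre while the shape is regular. Put $n=\lceil17\Gamma^2d^2\lambda\rceil$.

**LEMMA 2.** *There is an absolute $c_0>0$ such that the following holds along any run of active cuts, made from regular states, with a constant depth $\alpha\le\frac12$ satisfying $\tau^2d^2\lambda\le c_0$.*

*(a) The inequality $y_i\le2\Gamma s$ holds after each cut on $i$, and persists once it holds.*

*(b) From $n$ iterations after it holds for every $i$, we have $y_i\ge-O(d\lambda s)$ for every $i$, except possibly $i=0$ in (LP). If initially $|y_i|\le s$ for every $i$, no delay is needed.*

*Proof.* (a) A selected coordinate is nonpositive, so it is at most $\Gamma s\le2\Gamma s'$ after the cut. At other cuts $y_i$ loses at least $s/(\Gamma d)$. The bound $2\Gamma s$ loses at most $2\Gamma\tau^2s\le4\Gamma c_0s/d$, which is smaller for small $c_0$.

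(b) Consider $n$ consecutive cuts, and let $s$ be the scale at the first. For small $c_0$ the scale stays above $s/2$. Put $F=8d\Gamma s$. Suppose that each of these cuts is made with $y_j<-\lambda_jF$, and let $J$ be the set of indices cut.

At the end, $y_j\le2\Gamma s-\lambda_jF$ for $j\in J$. Since $\sum y_i=0$ and all $y_i\le2\Gamma s$, it follows that $\sum_{j\in J}\lambda_j\le\frac12$. At least $1/(2\lambda)$ indices are therefore uncut, and each has lost at least $ns/(2\Gamma d)$. Summing the coordinates again gives

$$0\le4d\Gamma s-\frac{ns}{4\lambda\Gamma d},$$

which contradicts the choice of $n$.

Some cut in the window is thus made with $y_j\ge-\lambda_jF$. Consider that moment.

- In (M) the selected index maximises $-y_i/\lambda_i$, so all $y_i\ge-\lambda F$.
- In (LP\*), or at a constraint cut in (LP), it minimises $y_iZ_i$ among the competing indices. By (7) these all have $y_i\ge-O(s)$.
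- At an objective cut in (LP), all constraints have $y_i\ge0$.

During the rest of the window each coordinate loses at most $n\Gamma s/d=O(d\lambda s)$. The same estimate covers the first $n$ iterations when initially $|y_i|\le s$. □

Conversely, control of the centre keeps the shape regular. The reason is (5), which forces all the $v_i$ to grow together.

**LEMMA 3.** *There is an absolute $c_1>0$ with the following property. Let $\alpha\ge2/d$, $X\ge2\Gamma$ and $Xd\alpha^2\le c_1$. Suppose that*

$$-Xs\le y_i\le2\Gamma s\qquad\text{for all }i\text{ and }K\le k\le T.$$

*Then $T=\infty$, and $\beta<1$ at all times.*

*Proof.* Note that $\alpha\le\tau\le\frac32\alpha$ and $X\alpha\le c_1$. Divide time into blocks of $\lceil\Lambda Xd\rceil$ iterations. The absolute constant $\Lambda$ will be chosen large, and then $c_1$ small. We show that $\max\sqrt{w_i}\le5\min\sqrt{w_i}$ at the start of every block. For the first block this is Lemma 1.

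Within a block, and up to time $T$, the scales $s$ and $R$ change by a factor $1+O(\Lambda c_1)$. By (8) each coordinate loses $O(\Lambda Xs)$ in total. It stays in $[-Xs,Xs]$, so it is cut $O(\Lambda X)$ times. By (9), each $\sqrt{w_i}$ grows by a factor $1+O(\Lambda X\alpha)<2$. Hence $T$ is not reached in this block.

Let $\Delta$ now denote the change over the whole block. Since $t=O(X\alpha)$ is small, each cut adds an amount $\asymp D^2s$ to one of the $v_i$. The mean of the $\Delta v_i$ is therefore $\asymp\Lambda XD^2s$. On the other hand,

$$(e_i-e_l)^TAz=w_iy_i-w_ly_l+(e_i-e_l)^TNz=O(XD^2s),$$

so (5) gives $\Delta v_i-\Delta v_l=O(XD^2s)$. For large $\Lambda$ it follows that $\Delta v_i\le2\Delta v_l$ for all $i,l$.

By (9), $\Delta v_i=R\,\Delta\sqrt{w_i}\,(1+O(\Lambda c_1))$. Hence $\Delta\sqrt{w_i}\le5\Delta\sqrt{w_l}$, and the ratio 5 holds again at the end of the block. This proves $T=\infty$.

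Finally, $\sum|y_i|=O(ds)$, because the coordinates sum to zero and are at most $2\Gamma s$. Therefore

$$\beta^2=O\Big(b^{-2}\max|y_i|\sum|y_i|\Big)=O(Xd\tau^2)=O(c_1)<1.\qquad\square$$

*Proof of Theorem 1(i) for (M) and (LP\*).* By (12) and Lemma 2, the bounds required in Lemma 3 hold with $X=O(d\lambda)$. Then $Xd\alpha^2=O(c^2)$, so Lemma 3 applies for small $c$. The target is never lost and the state remains regular. The diameter is thus $O(b)$, and $b$ is multiplied by $r^{1/d}$ at each iteration. □

## 5. Synchronisation in linear programming

In (LP) the objective is cut only at feasible points. Lemma 2 then leaves room for $y_0$ to be of order $-ds$, which would restrict $\alpha$ to order $1/d$.

A better bound holds because the constraints synchronise. They are cut in rounds, once each, and the most violated comes first and receives the longest step. This keeps their slacks close together.

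*A contraction of the permutohedron.*

Let $p_i=(i-\frac{d+1}2)/d$ for $i=1,\dots,d$, and let $P$ be the convex hull of the permutations of $p$. By the theorem of Rado (1952), $P$ consists of the zero-sum vectors $x$ such that

$$\sum_{i\in I}x_i\le\frac{|I|(d-|I|)}{2d}\qquad\text{for all }I.$$

In particular, it contains every zero-sum vector with $\|x\|_\infty\le\frac14$.

**LEMMA 4.** *If $\mu\ge2$ and $x\in\mu P$ is nondecreasing, then $x-p\in(\mu-1)P$.*

*Proof.* Take any $\phi\in\mathbb R^d$. Its Euclidean projection on the cone of nondecreasing vectors has the form $\Pi\phi$, where $\Pi$ averages over certain consecutive blocks, see Barlow et al. (1972). The projection property and the rearrangement inequality give

$$\phi^Tx\le(\Pi\phi)^Tx\le\mu(\Pi\phi)^Tp=\mu\,\phi^T\Pi p.$$

Now $\mu\Pi p-p=(\mu-2)\Pi p+(2\Pi p-p)$. Here $\Pi p\in P$, and $2\Pi p-p$ is $p$ with each block reversed, so it also lies in $P$. Hence $\phi^T(x-p)\le(\mu-1)\max_{q\in P}\phi^Tq$ for every $\phi$. □

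*The initial state.*

**LEMMA 5.** *In (LP), for large $K$ and after the enlargement, $y_i=O(b/d^2)$ and $w_i/w_l=1+O(1/d)$ for $1\le i,l\le d$.*

*Proof.* Consider the shallow phase, continued indefinitely. There $\tau\le1/d$, and every active index is cut infinitely often, since its weight tends to infinity. Lemma 2 therefore gives $y_i=O(b/d)$ for $i\ge1$ at all late times. The enlargement turns this into the first assertion.

By (5), $|v_i-v_l|\le O(RD/d)+O_*(1)$ for constraints $i,l$. As $D/R$ increases to infinity, (10) gives $Y_i-Y_l=O(D/d)$ for large $k$. Late constraint cuts have $t=O(1/d)$, so (9) gives $Y_i=\sqrt{w_i}\,(1+O(1/d))+O_*(1)$. The second assertion follows. □

*Proof of Theorem 1(i) for (LP).* Put $L=d\alpha^2$ and $\epsilon=\alpha/L+L$. Then $dL\ge1$, and $\epsilon\le1/C+c^2/\sqrt d$ can be made as small as we need. All statements below are made up to time $T$.

By (12) and Lemma 2, $y_i=O(s)$ for $i\ge1$, $y_0\le2\Gamma s$, and $\|z\|=O(ds)$.

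Divide time into *rounds*, each ending with its $d$-th constraint cut. Using the values at the start of a round, put $V=\tau R\sqrt{w_1}\asymp D^2s$ and $U=LV/2$. For $i=1,\dots,d$ define

$$\xi_i=w_iy_i+(Nz)_i=w_iy_i+O(V/d^2).$$

By (5), $\xi_i-\xi_l$ changes exactly as $v_i-v_l$ does. In particular it changes only when $i$ or $l$ is cut. Let $\xi^\circ$ be $\xi$ with its mean subtracted.

We claim that, for suitable absolute $C_1,C_2$, every round starts with

$$w_i\le(1+C_1\alpha)w_l\quad(i,l\ge1),\qquad\xi^\circ\in3UP,\qquad y_0\ge-C_2dLs.\tag{13}$$

For the first round this follows from (12) and Lemma 5. Indeed $\xi_i=O(D^2b/d^2)$, whereas $U\asymp D^2b\,d\alpha^3\ge C^3D^2b/d^2$. Suppose now that (13) holds at the start of a round.

*Length of the round.* Over $2d$ iterations, $s$ changes by a factor $1+O(L)$. The constraint cuts of the round lower $y_0$ by at most $\Gamma s$ in total. Each objective cut raises it by an amount $\asymp s$, and requires $y_0\le0$. Hence at most $O(dL)<d$ of the first $2d$ cuts of the round are objective cuts. The round therefore has length $d+O(dL)$, and $y_0\ge-O(dLs)$ throughout.

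At the first constraint cut, some $y_j$ with $j\ge1$ is nonpositive, and the $\xi_i$ still differ by at most $3U$. So $y_i\le O(Ls)$ for all $i\ge1$, and $y_0\ge-O(dLs)$ with a constant independent of $C_2$. Afterwards $y_0$ loses at most $\Gamma s$. This restores the last part of (13), if $C_2$ is large.

*Order of the cuts.* As long as no constraint has been cut twice, (7), (9) and (13) give

$$\sqrt{w_1}\,y_iZ_i=\xi_i+O(\alpha V),$$

with $w_1$ taken at the start of the round. The selected constraint therefore minimises $\xi_i$ up to $O(\alpha V)$. A cut raises $\xi_i$ relative to the others by $V(1+O(\alpha+L))$, while the initial differences are $O(LV)$. So an uncut constraint is always preferred to one already cut, and each is cut exactly once.

List the constraints in the order of their cuts. The initial values then satisfy $\xi_i\le\xi_l+O(\alpha V)$ for $i<l$. Hence $\xi$ is within $O(\epsilon U)$, in each coordinate, of the nondecreasing vector $\tilde\xi_l=\max_{i\le l}\xi_i$.

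*Contraction.* The $i$-th constraint cut comes after $i+O(dL)$ iterations. By then $R$ has been multiplied by $1-Li/(2d)+O(L^2+1/d)$. Since $t=O(\alpha)$, (9) gives

$$\Delta v_i=V\Big(1-\frac{Li}{2d}+O(\alpha+L^2)\Big)=\text{const}-Up_i+O(\epsilon U).$$

We have $\tilde\xi^\circ\in(3+O(\epsilon))UP$. By Lemma 4 the new $\xi^\circ$ lies in $(2+O(\epsilon))UP$. The new value of $U$ is $U(1+O(\alpha+L))$, so the middle part of (13) is restored for small $\epsilon$.

*The weights.* By (7), the new weight of constraint $i$ is

$$(1+\kappa)w_i+\kappa\big(h_i+O(D^2/d^3)\big),$$

with $h_i$ taken at the time of its cut. Let $h=(\sum_{l=1}^d1/w_l)^{-1}$ at the start of the round. Including the objective in this sum, and omitting $i$, changes it by a factor $1+O(1/d)$. The constraint cuts already made change it by a factor $1+O(\alpha)$.

The new weight is thus $(1+\kappa)w_i+\kappa h(1+O(\alpha))$, with a constant independent of $C_1$. This restores the first part of (13), if $C_1$ is large. The constants $C_1,C_2$ are fixed first, and $C,d_0$ afterwards.

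The claim is proved, and the bounds required in Lemma 3 hold with $X=O(dL)$. Since $Xd\alpha^2=O(d^3\alpha^4)=O(c^4)$, the proof ends as in Section 4. □

*Backtracking.*

The unknown $K_0$ can be avoided by a device similar to the one Pronzato, Wynn and Zhigljavsky (1995) describe for line search. Take $\alpha$ as in Theorem 1(i). Continue the shallow run for ever, and alternate its iterations with those of an optimistic copy $(\bar z,\bar B)$. Whenever

$$\|z-\bar z\|>\sqrt{\operatorname{tr}B}+\sqrt{\operatorname{tr}\bar B},$$

the two ellipsoids are disjoint. Discard the copy and start a new one from the enlarged shallow ellipsoid.

A copy started after time $K_0$ contains $x^*$ and is never discarded, so there is a last copy. Both traces tend to zero, so its limit is $x^*$. Its steps are bounded by a constant times $\delta^{k/2}$. Its error after $k$ of its own iterations is therefore $O_*(e^{-3\alpha^2k/8})$.

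## 6. Lower bounds for the ergodic rate

*An overshoot that cannot be repaired.*

*Proof of Theorem 1(ii).* Let $j$ be the first index cut in the optimistic phase. Since $s_K\ge b_K/\sqrt d$, (8) and (12) give $y_j\ge s_K/(2\Gamma)$ after this cut. We bound all later losses of $y_j$, without assuming regularity.

Any $d$ of the active normals have Gram determinant $1/(d+1)$. Hence $\prod_{i\ne l}w_i\le(d+1)D^{2d}$, and the inequality of the means gives $h_l\le2D^2/d$. The weights never decrease, so $\sqrt{w_i}\ge D_K/5$ and $1/Z_l\le\|u\|\le5/D_K$. By (6), a cut on $l\ne j$ at time $k$ lowers $y_j$ by at most

$$O\Big(\frac{\tau R_kD_k^2}{dD_K^3}\Big)=O\Big(\frac{s_K}d\,q^{k-K}\Big),\qquad q=\sqrt\delta\,(1+\kappa)^{1/d}.$$

For $\alpha\ge d^{-1/2}$ and large $d$,

$$\log q=\Big(\frac12-\frac1d\Big)\log(1-\alpha^2)+\frac2d\log(1+\alpha)+O(d^{-2})\le-\frac{\alpha^2}4.$$

The total loss is therefore $O(s_K/(d\alpha^2))$, which is below $s_K/(4\Gamma)$ when $\alpha\ge C/\sqrt d$ with $C$ large. So $y_j$ stays bounded away from zero, and the limit of the ellipsoids is not $x^*$. □

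*Arbitrary depths and starts.*

Theorem 1(ii) concerns our particular start. A weaker bound holds for any start and for variable depths. It adapts the Borel–Cantelli argument given for line search by Pronzato, Wynn and Zhigljavsky (1995).

**THEOREM 2.** *Fix $\mathcal E_0$ and a problem with $m+1$ functions, and vary $x^*$ by translating the problem. Let the depths and enlargements be any functions of the indices selected so far. Then for almost every $x^*$ that belongs to all the ellipsoids of its run,*

$$\liminf_{k\to\infty}(\operatorname{vol}\mathcal E_k)^{1/k}\ge\frac1{m+1}.$$

*Proof.* Translation does not change the normals, so there are at most $(m+1)^k$ possible ellipsoids $\mathcal E_k$. Fix a positive rational $\theta<1/(m+1)$. The targets with $x^*\in\mathcal E_k$ and $\operatorname{vol}\mathcal E_k\le\theta^k$ lie in a set of measure at most $((m+1)\theta)^k$. These measures are summable, so almost every target lies in only finitely many of the sets. □

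When $m=d$, no such rule has a log-rate above $\log(d+1)$ on a set of targets of positive measure. For (LP\*), and for (M) with $\lambda=O(1/d)$, a single fixed depth therefore comes within a factor $O(\log d)$ of the best log-rate available to any of them.
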